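# DIRECT AND INDIRECT LARGE SAMPLE INFERENCE FOR Geo/*G*/1 DISCRETE-TIME QUEUEING MODELS

Claude

*Autonomous unpublished manuscript*

A characteristic of the equilibrium waiting time of a stable Geo/*G*/1 queue can be estimated indirectly, from the posterior law of the input distribution, or directly, from the time average of the buffer content produced by the same data. Under moment conditions only, we obtain sharp bounds for the ratio of the two asymptotic variances, uniform in the load and in the service time distribution. For every nonconstant, nondecreasing, concave cost the ratio is smaller than 2, and 2 cannot be lowered. This covers the mean waiting time and the probability generating function at each point of $[0,1)$. Under sixth moment conditions it follows that a credible interval for such a characteristic contains the observed time average with limiting probability above its nominal level. For an overflow probability equal to $p$, the supremum of the ratio is asymptotic to $2/(p\log^2p)$ as $p\to0$.

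*AMS subject classifications.* Primary 62G20, 60K25; secondary 62M05, 62F15.

*Key words and phrases.* Queues, relative efficiency, Poisson's equation, credible intervals, overflow probability.

**1. Introduction and preliminaries.** Consider a link that transmits one cell per time slot and stores the other cells in a buffer. Batches of cells have i.i.d. interarrival times $T_i$, with $P(T_i=k)=\lambda(1-\lambda)^{k-1}$. Their sizes $S_i$ are i.i.d. and independent of the $T_i$'s, with $P(S_i=k)=b(k)$, $k\ge1$, and probability generating function (p.g.f.) $B(z)$. We always assume that $\rho=\lambda E S_1<1$ and, to exclude a buffer that is always empty, that $b(1)<1$.

Let $A_t$ be the number of cells arriving in slot $t$, and put $X_t=A_t-1$. The $X_t$'s are i.i.d., and the buffer content satisfies

$$V_t=(V_{t-1}+X_t)^+,\qquad V_0=0. \tag{1.1}$$

Its limit law is the equilibrium waiting time distribution, whose p.g.f. is

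$$W(z)=\frac{(1-\rho)(1-z)}{1-\lambda-z+\lambda B(z)}.$$

Throughout, $V$ and $V'$ have this law, $X$ is distributed as $X_1$, and the three are independent.

Conti (1999) studies Bayesian inference for $W(\cdot)$ from $n$ interarrival and service times. His method is indirect: priors are put on $\lambda$ and $b(\cdot)$, and the posterior is carried to $W(\cdot)$ by the formula above. The same data, however, determine the whole path (1.1) up to the $n$th arrival, and the histogram of this path estimates the waiting time distribution without using the formula. This raises two questions.

1. How much precision can the indirect method gain?
2. If the model is correct, should the value observed in the buffer fall inside the credible interval?

Both depend on the ratio $r$ of the direct to the indirect asymptotic variance. The observed value is covered with more than the nominal probability exactly when $r<2$ (Corollary 1). Under the moment conditions stated below, our main results are as follows.

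1. For the expectation of a nonconstant, nondecreasing, concave function of $V$, one has $r<2$ for every load and every service time distribution. For each such function the supremum is 2 (Theorem 2). The bound fails for a link transmitting two cells per slot.
2. For the overflow probability $G(K)=P(V>K)$, the supremum of $r$ over all queues and all $K$ with $G(K)=p$ is $(2+o(1))/(p\log^2p)$ as $p\to0$ (Theorem 3).

Earlier comparisons are mostly parametric or numerical. Jenkins (1972) compares direct and maximum likelihood estimates of the mean waiting time in the $M/M/1$ queue. Glynn and Whitt (1989) study a different kind of indirect estimation, based on Little's law. Li, Johari, Kuang and Wager (2023) find an exact factor 2 between the variances of two estimators of a price gradient in birth and death queues. On the nonparametric side, plug-in estimators are studied by Pitts (1994), and den Boer and Mandjes (2017) compare a transform-based estimator of the $M/G/1$ workload tail with the empirical one by simulation. The closest recent work is the preprint arXiv:2612.43484. It develops plug-in inference for Markov chains with known structure and reports, in experiments including a $G/G/1$ queue, gains over time averages.

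That $r\ge1$ is a general efficiency fact, and we do not claim it as new. We know of no earlier sharp upper bound for $r$ over a nonparametric class of queues.

Sections 2 and 3 contain the estimators and their limit theory. Sections 4 and 5 contain the main results, and Section 6 an illustration. Proofs are in the Appendix.

**2. Prior assignments and estimators.** The priors are those of Conti (1999). The parameter $\lambda$ has a $Be(\alpha_1,\alpha_2)$ law and, independently, $b(\cdot)$ is a Dirichlet process with parameter $\beta(\cdot)$ of total mass $\beta<\infty$. Plain symbols denote true values, and a star marks a draw from the posterior. Let $N=T_1+\dots+T_n$, and let $\hat b(k)$ be the sample frequencies of the batch sizes. The posterior means are

$$\bar\lambda=\frac{n+\alpha_1}{N+\alpha_1+\alpha_2},\qquad \bar b(k)=\frac{\beta(k)+n\hat b(k)}{\beta+n}.$$

A cost function $h$ on $\{0,1,\dots\}$ is called *admissible* if one of the following holds:

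(a) $h$ is bounded and $\sum k^2b(k)<\infty$;

(b) $h(v)=O(1+v)$ and $\sum k^4b(k)<\infty$.

The quantity to be estimated is $\eta=Eh(V)$. The choices $h(v)=1-z^v$, $h(v)=v$ and $h(v)=I_{(v>K)}$ give $1-W(z)$, the mean waiting time and $G(K)$.

Let $\eta^*$ and $\bar\eta_n$ be the values of $\eta$ at $(\lambda^*,b^*)$ and at $(\bar\lambda,\bar b)$, set to zero when the corresponding queue is unstable. The indirect estimator is $\bar\eta_n$. The direct estimator is

$$\hat\eta_n=\frac1N\sum_{t=0}^{N-1}h(V_t).$$

This average is over all slots. We make no claim about the average over arrival slots only.

**3. Asymptotic variances and Bernstein–von Mises-type results.** Put

$$\delta=1-\rho,\qquad \nu_u=P(X\ge u)/\delta\quad(u\ge1),\qquad \Lambda=\sum_{u\ge1}\nu_u.$$

Then $P(X=-1)=\delta(1+\Lambda)$, and $W$ takes the classical compound geometric form

$$W(z)=\Big\{1+\sum_{u\ge1}\nu_u(1-z^u)\Big\}^{-1}. \tag{3.1}$$

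Every nonincreasing summable sequence $(\nu_u)$ with $\nu_1>0$ arises in this way for all small $\delta$: the remaining mass of $X$ is placed at zero. Define

$$\phi(v)=Eh(V+v)-\eta,\qquad w_t=E\phi(V+t),\qquad g(v)=\frac1\delta\sum_{t=1}^v\phi(t),$$

$$D(v,x)=g((v+x)^+)-g(v),\qquad \psi(x)=ED(V,x).$$

Writing $ED^2$ for $E[D(V,X)^2]$, let

$$\sigma_I^2=E\psi(X)^2,\qquad \sigma_D^2=ED^2-\operatorname{Var}h(V).$$

LEMMA 1. *Let $h$ be admissible. Then $ED(v,X)=\eta-h(v)$ for all $v\ge 0$, $\sigma_I^2\le\sigma_D^2<\infty$, and*

$$\delta\sigma_I^2=\sum_{u\ge1}\nu_u\,w_u\sum_{t=1}^u(w_{t-1}+w_t), \tag{3.2}$$

$$\delta\,ED^2=2\sum_{u\ge1}\nu_u\sum_{t=1}^uE[\phi(V+t)\phi(V+u)]. \tag{3.3}$$

*If $h$ is bounded, then also $ED^2=2\operatorname{Cov}(h(V),g(V))$.*

Thus $g$ solves Poisson's equation; see Glynn (1994) for the $M/G/1$ counterpart.

THEOREM 1. *Suppose that $h(v)=O(1+v)$, $\sum k^6b(k)<\infty$ and $\sum k^6\beta(k)<\infty$. As $n\to\infty$:*

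(i) *$\sqrt{n/\lambda}\,(\bar\eta_n-\eta,\ \hat\eta_n-\bar\eta_n)$ converges in law to a pair of independent centered normal variables with variances $\sigma_I^2$ and $\sigma_D^2-\sigma_I^2$;*

(ii) *the posterior law of $\sqrt{n/\lambda}\,(\eta^*-\bar\eta_n)$ converges weakly to $N(0,\sigma_I^2)$, in probability.*

REMARK 1. Theorem 1 is proved by standard methods, and serves to identify $\sigma_I^2$ and $\sigma_D^2$ as the indirect and direct variances per slot. Its moment conditions are those of Lemma 4(b) in Conti (1999). For $h(v)=z^v$ with $0\le z\le1$, part (ii) is a one-dimensional form of his Theorem 3.

When $\sigma_I>0$, put

$$r(h)=\sigma_D^2/\sigma_I^2.$$

Let $C_n$ be the equal-tailed credible interval for $\eta$ of level $1-\alpha$, and let $q_\alpha=\Phi^{-1}(1-\alpha/2)$. By (ii), the endpoints of $C_n$ are $\bar\eta_n\pm(q_\alpha\sigma_I+o_P(1))\sqrt{\lambda/n}$. Part (i) then gives the following.

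COROLLARY 1. *Under the hypotheses of Theorem 1, if $\sigma_I>0$, then*

$$\lim_{n\to\infty}P(\hat\eta_n\in C_n)=2\Phi\Big(\frac{q_\alpha}{\sqrt{r(h)-1}}\Big)-1, \tag{3.4}$$

*where the right-hand side is read as 1 if $r(h)=1$. The limit exceeds $1-\alpha$ if and only if $r(h)<2$.*

**4. Results for concave costs.** Write $\Delta_xf(v)=f(v+x)-f(v)$. We need one covariance inequality for the equilibrium law.

LEMMA 2. *Let $f_1,f_2$ be nondecreasing and concave on $\{0,1,\dots\}$, with $Ef_i(V)^2<\infty$. Then*

$$\operatorname{Cov}(f_1(V),f_2(V))\le\prod_{i=1}^2\{Ef_i(V)-f_i(0)\}+\sum_{x\ge1}\nu_xE[\Delta_xf_1(V)\,\Delta_xf_2(V)].$$

THEOREM 2. *Let $h$ be admissible, nondecreasing, concave and nonconstant. Then*

$$0<\sigma_I^2\le\sigma_D^2\le2\sigma_I^2-\operatorname{Var}h(V), \tag{4.1}$$

*and hence $1\le r(h)<2$. The last inequality in (4.1) is an equality when $h(v)=v$ and batches have at most two cells. For each fixed $h$ as above, the supremum of $r(h)$ over stable queues with batches of at most two cells is 2.*

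COROLLARY 2. *Suppose that $\sum k^6b(k)<\infty$ and $\sum k^6\beta(k)<\infty$. For every nonconstant, nondecreasing, concave $h$ and every $\alpha\in(0,1)$,*

$$\lim_{n\to\infty}P(\hat\eta_n\in C_n)>1-\alpha.$$

*In particular, this holds for the mean waiting time and for $W(z)$ at each $z\in[0,1)$.*

REMARK 2. Corollary 2 provides a check of the model that needs no further variance estimate. Feed the data through (1.1), and reject the Geo/*G*/1 hypotheses if $\hat\eta_n\notin C_n$. The asymptotic size is below $\alpha$. This is a specification test of the type of Hausman (1978), in which the posterior variance replaces the variance of the difference. The statement concerns one cost at a time, not simultaneous bands.

REMARK 3. The constant 2 does not hold for all recursions of the form (1.1). Suppose that two cells are transmitted per slot, and that $X_t$ takes the values $-2,1,0$ with probabilities $\varepsilon$, $3\varepsilon/4$, $1-7\varepsilon/4$. Take $h(v)=v$.

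For any stable law on these three points, $V$ is geometric with ratio $y$, where $y+y^2=P(X=1)/P(X=-2)$. Here $y=1/2$, and the derivative of $EV=y/(1-y)$ with respect to $\log\{P(X=1)/P(X=-2)\}$ is $3/2$. The plug-in estimator therefore has variance per slot

$$\frac94\Big(\frac1\varepsilon+\frac4{3\varepsilon}\Big)=\frac{21}{4\varepsilon}.$$

Substitution shows that Poisson's equation is solved by

$$g(v)-g(v-1)=\frac1\varepsilon\Big\{\frac{4v}5+\frac8{25}\Big(1-\big(-\tfrac23\big)^v\Big)\Big\}.$$

Since $\operatorname{Cov}(V,I_{(V\ge v)})=v2^{-v}$, the time average has variance $2\operatorname{Cov}(V,g(V))-\operatorname{Var}V=11/\varepsilon-2$. The ratio is $(44-8\varepsilon)/21$, which exceeds 2 when $\varepsilon<1/4$.

**5. The probability of a long delay.** The cost $I_{(v>K)}$ is not concave for $K\ge1$. For $0<p<1$, let $R(p)$ be the supremum of $r(I_{(\cdot>K)})$ over all stable Geo/*G*/1 queues with $\sum k^2b(k)<\infty$ and all $K\ge0$ such that $G(K)=p$.

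No exponential moment is assumed, and the queue may change with $p$. The usual geometric approximation of $G(K)$ is therefore not available. We use instead a version with a uniform error bound, which will be applied after a truncation.

LEMMA 3. *Let $V$ have p.g.f. (3.1), where $(\nu_u)$ is nonincreasing, $\nu_1>0$ and $\nu_u=0$ for $u>\ell$. Define $\zeta=e^\theta>1$, $\tilde m$ and $C$ by*

$$\sum_u\nu_u(\zeta^u-1)=1,\qquad \tilde m=\sum_uu\nu_u\zeta^u,\qquad C=\frac1{(1-\zeta^{-1})\tilde m}.$$

*Then $\zeta^{-x-\ell}\le P(V\ge x)\le\zeta^{-x}$ for all integers $x\ge1$. Moreover, if $\omega\ge\max(2,\theta\ell,\zeta)$, then*

$$P(V\ge x)=C\zeta^{-x}\{1+O(1/\omega)\}\qquad\text{for all integers }x\ge\omega^{17}/\theta,$$

*with an absolute implied constant.*

LEMMA 4. *If $Z$ is a bounded positive integer-valued r.v. and $\kappa\ge2$, then*

$$\Big(1-\frac{P(Z\ge2)}\kappa\Big)(EZ)^2\le E\,\frac{\kappa^Z-1}{\kappa-1}.$$

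THEOREM 3. *For every $0<p<1$,*

$$\frac{2(1-p+p\log p)}{p\log^2p}\le R(p)\le\frac1p. \tag{5.1}$$

*The lower bound is approached by queues with batches of at most two cells, and it is asymptotically exact:*

$$\lim_{p\to0}R(p)\,p\log^2p=2. \tag{5.2}$$

Since the queues giving the lower bound have all moments, (3.4) and (5.2) yield the counterpart of Corollary 2.

COROLLARY 3. *Let $\sum k^6\beta(k)<\infty$. Take the infimum of the limit (3.4), for $h=I_{(\cdot>K)}$, over all stable queues with $\sum k^6b(k)<\infty$ and all $K$ with $G(K)=p$. As $p\to0$, this infimum is asymptotic to*

$$q_\alpha\sqrt{p/\pi}\,\log(1/p).$$

REMARK 4. In these statements $n\to\infty$ first, with the queue and $K$ fixed. The lower bound in (5.1) exceeds 2 whenever $p\le0.16$. Hence the check of Remark 2 is not valid in general for overflow probabilities in that range.

**6. Application to ATM teletraffic data.** For $h(v)=v$ we have $\delta D(v,x)=vx+x(x+1)/2$. With $A=X+1$ and $m=EV=E[A(A-1)]/(2\delta)$, this gives

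$$r(h)=1+\frac{\operatorname{Var}V\,\operatorname{Var}A}{\operatorname{Var}\{mA+A(A-1)/2\}},\qquad \operatorname{Var}V=m^2+m+\frac{E[A(A-1)(A-2)]}{3\delta}.$$

Take as true values $\lambda=0.40061$ and the frequencies in Table 1 of Conti (1999), which come from video-conference traffic. Then $m\simeq1.99$, $\operatorname{Var}V\simeq10.7$ and $\operatorname{Var}A\simeq1.40$, and the denominator is about $27.3$. Hence $r(h)\simeq1.55$. Under this model, a 95% credible interval for the mean waiting time contains the observed mean buffer content with limiting probability about $0.99$.

For overflow probabilities the possible gain is much larger. By (5.1), $R(10^{-3})>41$ and $R(10^{-9})>4.6\times10^6$.

## APPENDIX

By (3.1), $(1+\Lambda)W(z)=1+W(z)\sum\nu_uz^u$. Hence, whenever the terms are integrable,

$$(1+\Lambda)Ef(V)=f(0)+\sum_u\nu_uEf(V+u). \tag{A.1}$$

Again by (3.1), we may take $V=H_{\mathcal E}$. Here $H$ is a compound Poisson process with jumps of size $u$ at rate $\nu_u$, and $\mathcal E$ is an independent standard exponential time. The compensation formula and the lack of memory of $\mathcal E$ give, for $F\ge0$,

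$$E\sum_{s<\mathcal E}F(H_{s-},\,H_s-H_{s-},\,H_{\mathcal E}-H_s)=\sum_u\nu_uEF(V,u,V'), \tag{A.2}$$

where the sum on the left is over jump times.

PROOF OF LEMMA 1. In case (a), $|D(v,x)|=O(|x|)$ and $EV<\infty$. In case (b), $|D(v,x)|=O(|x|(1+v+|x|))$ and $EV^2<\infty$. All sums below therefore converge absolutely. Since $\phi(0)=0$,

$$\delta D(v,-1)=-\phi(v),\qquad \delta D(v,x)=\sum_{t=1}^x\phi(v+t)\quad(x\ge0).$$

Thus $ED(v,X)=-(1+\Lambda)\phi(v)+\sum_u\nu_u\phi(v+u)$. This equals $\eta-h(v)$, by (A.1) with $f=h(v+\cdot)-\eta$.

It follows that $\xi=D(V,X)+h(V)-\eta$ satisfies $E\xi^2=\sigma_D^2$ and $E[\xi\mid X]=\psi(X)$. Hence $\sigma_I^2\le\sigma_D^2$.

Expanding the squares and grouping terms by their larger index, we obtain

$$\delta\sigma_I^2=(1+\Lambda)w_0^2+\sum_u\nu_uw_u\Big(w_u+2\sum_{t=1}^{u-1}w_t\Big),$$

$$\delta ED^2=(1+\Lambda)E\phi(V)^2+\sum_u\nu_uE\Big[\phi(V+u)\Big(\phi(V+u)+2\sum_{t=1}^{u-1}\phi(V+t)\Big)\Big].$$

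Now (A.1) with $f=\phi$ gives (3.2), and (A.1) with $f=\phi^2$ gives (3.3).

Finally, let $h$ be bounded. The variables $g((V+X)^+)^2$ and $g(V)^2$ have the same law, and their difference $2g(V)D(V,X)+D(V,X)^2$ is integrable. Its mean is zero, as is seen by truncating both variables at a common level and using dominated convergence. This is the last assertion. □

PROOF OF THEOREM 1. We use the Banach algebra form of the delta method, in the spirit of Grübel and Pitts (1992) and Pitts (1994).

*Step* 1 (Expansion). Let $a$ be the law of $X$, and put $\|a'\|=\sum_{x\ge-1}(2+x)^2|a'(x)|$. We have $W=Q(1)/Q$, where

$$Q(z)=a(-1)-\sum_{x\ge1}a(x)(z+\dots+z^x),\qquad Q(1)=\delta.$$

The map $a\mapsto Q$ is linear and bounded into the Banach algebra of power series with norm $\sum(1+k)|c_k|$. In this algebra $Q$ is invertible, because $EV<\infty$, and $h$ acts as a bounded linear functional. Hence $W$ is a smooth function of the input law near $a$, with differential $dW=\{W\,dQ(1)-W^2dQ\}/\delta$. Applying $h$, we find

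$$\eta(a')-\eta(a)=\sum_x\psi(x)\{a'(x)-a(x)\}+O(\|a'-a\|^2). \tag{A.3}$$

Let $\hat a$ be the empirical law of $X_1,\dots,X_N$; it corresponds to $(n/N,\hat b)$. Let $\bar a$ and $a^*$ correspond to $(\bar\lambda,\bar b)$ and $(\lambda^*,b^*)$. For $j\ge0$,

$$\sqrt n\,E\sum_{k>j}k^2|\hat b(k)-b(k)|\le\sum_{k>j}k^2\sqrt{b(k)}\le\Big(\sum_kk^6b(k)\sum_{k>j}k^{-2}\Big)^{1/2}. \tag{A.4}$$

The same bound holds under the posterior for $b^*-\bar b$, with $\bar b$ in place of $b$, and $\sum k^6\bar b(k)$ is a.s. bounded in $n$. Therefore $\|\hat a-a\|$ and $\|a^*-\bar a\|$ are $O_P(n^{-1/2})$. Also $\|\bar a-\hat a\|=O_P(n^{-1})$.

*Step* 2 (Proof of (i)). Since $E\psi(X)=0$, (A.3) gives

$$\bar\eta_n-\eta=\frac1N\sum_{t=1}^N\psi(X_t)+O_P(n^{-1}).$$

By Lemma 1, $\xi_t=D(V_{t-1},X_t)+h(V_{t-1})-\eta$ are martingale differences, and

$$\hat\eta_n-\eta=\frac1N\sum_{t=1}^N\xi_t-\frac{g(V_N)}N.$$

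The sequence $V_N$ is tight, since $V_N$ is the waiting time of the $n$th batch plus $S_n-1$.

The ergodic theorem gives the conditional variance and Lindeberg conditions for the pair $(\xi_t,\psi(X_t))$. The limiting variances are $\sigma_D^2$ and $\sigma_I^2$, and the covariance is $E[\xi\psi(X)]=\sigma_I^2$. Statement (i) follows from the martingale functional central limit theorem and $N/n\to1/\lambda$.

*Step* 3 (Proof of (ii)). Under the posterior, a.s., $\sqrt n(\lambda^*-\bar\lambda)$ converges to $N(0,\lambda^2(1-\lambda))$. Independently, $\sqrt n\sum_k\psi(k-1)\{b^*(k)-\bar b(k)\}$ converges to $N(0,\operatorname{Var}\psi(S_1-1))$. For finitely many $k$ this is the normal limit of the Dirichlet distribution, and the posterior version of (A.4) controls the remaining terms.

Hence $\sqrt n\sum_x\psi(x)\{a^*(x)-\bar a(x)\}$ has a centered normal limit with variance

$$\lambda^2(1-\lambda)\{E\psi(S_1-1)-\psi(-1)\}^2+\lambda^2\operatorname{Var}\psi(S_1-1)=\lambda\sigma_I^2.$$

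Apply (A.3) to $a^*$ and to $\bar a$. □

PROOF OF LEMMA 2. We may assume $f_i(0)=0$. Then $f_i(V)$ is the sum of the jumps of $f_i(H_s)$ before $\mathcal E$. Multiply the two sums.

By (A.2), the diagonal terms have mean $\sum_x\nu_xE[\Delta_xf_1(V)\Delta_xf_2(V)]$. The terms in which the jump of $f_1$ comes first have mean

$$\sum_x\nu_xE\big[\Delta_xf_1(V)\{f_2(V+x+V')-f_2(V+x)\}\big].$$

By concavity, the expression in braces is at most $f_2(V')$. By (A.1), $\sum_x\nu_xE\Delta_xf_1(V)=Ef_1(V)$. So this mean is at most $Ef_1(V)Ef_2(V)$. The same bound holds for the terms in which the jump of $f_2$ comes first. Add the three contributions and subtract $Ef_1(V)Ef_2(V)$. □

PROOF OF THEOREM 2. The function $\phi$ is nondecreasing and concave, with $\phi(0)=0$. Since $h(1)>h(0)$ and $V$ takes the values 0 and 1 with positive probability, $\operatorname{Var}h(V)>0$ and $w_1\ge\phi(1)>0$. By (3.2), $\sigma_I>0$.

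*Step* 1 (The inequality). By (3.2) and (3.3),

$$\frac\delta2(2\sigma_I^2-ED^2)=\sum_u\nu_u\sum_{t=1}^u\big\{w_uw_{t-1}-\operatorname{Cov}(\phi(V+t),\phi(V+u))\big\}. \tag{A.5}$$

Put $d_t=w_t-\phi(t)$. By (A.1), $d_t=\sum_x\nu_xE\Delta_x\phi(V+t)$, which is nonnegative and nonincreasing in $t$. Hence

$$w_uw_{t-1}\ge\{\phi(u)+d_u\}d_t.$$

Lemma 2 and the concavity bound $\Delta_x\phi(V+u)\le\phi(x)$ give

$$\operatorname{Cov}(\phi(V+t),\phi(V+u))\le d_td_u+\sum_x\nu_x\phi(x)E\Delta_x\phi(V+t).$$

Therefore (A.5) is at least

$$\sum_{u,x}\nu_u\nu_x\{\phi(u)-\phi(x)\}\,\Gamma(u,x), \tag{A.6}$$

where

$$\Gamma(u,x)=\sum_{t=1}^uE\Delta_x\phi(V+t)=\delta E\{g(V+u+x)-g(V+u)-g(V+x)+g(V)\}.$$

The kernel $\Gamma$ is nonnegative and symmetric, and

$$\sum_{u,x}\nu_u\nu_x\phi(u)\Gamma(u,x)=\sum_u\nu_u\phi(u)\sum_{t=1}^ud_t\le\delta\sigma_I^2<\infty.$$

Exchanging $u$ and $x$ shows that (A.6) is zero. Thus $ED^2\le2\sigma_I^2$, which together with Lemma 1 is (4.1).

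*Step* 2 (Sharpness). If batches have at most two cells, only $\nu_1=m$ is nonzero, and $V$ is geometric with mean $m$. For $h(v)=v$, the right-hand side of (A.5) is $m\{(m+1)m-\operatorname{Var}V\}=0$.

For general $h$,

$$\frac{ED^2}{\sigma_I^2}=\frac{2E\phi(V+1)^2}{w_1(w_0+w_1)},$$

which does not involve $\delta$. As $m\to0$, we have $w_0\to0$, $w_1\to h(1)-h(0)$ and $E\phi(V+1)^2\to\{h(1)-h(0)\}^2$. So this ratio tends to 2. For fixed $m$, $\operatorname{Var}h(V)/\sigma_I^2\to0$ as $\delta\to0$, by (3.2). Hence $\sup r(h)=2$. □

PROOF OF LEMMA 3. We use the classical exponential change of measure [see Asmussen (2003)]. The density $\zeta^{H_s}e^{-s}$ turns $H$ into a compound Poisson process $\tilde H$ with rates $\tilde\nu_u=\nu_u\zeta^u$ and mean speed $\tilde m$. Consequently,

$$\zeta^yP(V=y)=\int_0^\infty P(\tilde H_s=y)\,ds,\qquad c(x):=\zeta^xP(V\ge x)=E\zeta^{-O_x}. \tag{A.7}$$

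Here $O_x\in[0,\ell]$ is the overshoot of $\tilde H$ when it first enters $[x,\infty)$, $x\ge1$. This proves the first assertion.

For $x\le0$ we have $c(x)=\zeta^x$, so $0\le c\le1$ everywhere. For $x\ge1$, $c(x)$ is a weighted average of the values $c(x-u)$, $1\le u\le\ell$. Since $\nu_1>0$, the renewal theorem gives $\zeta^yP(V=y)\to1/\tilde m$, and hence $c(x)\to C$.

The inequalities $e^y-1\le ye^y\le(1+y)(e^y-1)$ give $1\le\theta\tilde m\le2\omega$. So $C\ge1/(2\omega)$, and it suffices to prove $|c(x)-C|=O(\omega^{-2})$ for $x\ge\omega^{17}/\theta$. Let $d$ be the integer with $\theta(d-1)\le\omega^{-2}<\theta d$, and put $\gamma=\sum_{u\ge d}\tilde\nu_u$.

*Case* 1 ($\gamma\le\omega^{-3}$). By Wald's identity, the mean time spent by $\tilde H$ in $[x-\ell,x)$ is at most $2\ell/\tilde m\le2\omega$. So the level $x$ is reached by a jump of size at least $d$ with probability at most $2\omega\gamma\le2\omega^{-2}$. Otherwise $\theta O_x\le\omega^{-2}$. Hence $1-3\omega^{-2}\le c(x)\le1$ for all $x\ge1$, and the same bounds hold for $C$.

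*Case* 2 ($\gamma>\omega^{-3}$). We use the splitting that underlies the coupling of Mineka (1973). Because $(\nu_u)$ is nonincreasing, $\tilde\nu$ dominates on the positive integers the measure

$$\tfrac12\zeta^{-d}\sum_{u\ge d}\tilde\nu_u(\epsilon_{u-d}+\epsilon_u),$$

where $\epsilon_u$ is the unit mass at $u$. Take $s=\omega^{14}$. We may then write $\tilde H_s=Y_1+dY_2$, where $Y_2$ is binomial $(N',1/2)$ conditionally on $(Y_1,N')$. The count $N'$ is Poisson with mean $s\gamma\zeta^{-d}$, which is at least $\omega^{10}/2$ because $\zeta^d\le2\omega$.

The total variation distance between this binomial law and its unit shift is its largest atom, which is at most $(N'+1)^{-1/2}$. Hence the distance between the laws of $\tilde H_s$ and $\tilde H_s+d$ is at most $(EN')^{-1/2}\le2\omega^{-5}$.

For $y\ge x\ge\omega^{17}/\theta$, the Markov property gives

$$|c(y)-Ec(y-\tilde H_s)|\le P(\tilde H_s\ge x)\le s\tilde m/x\le2\omega^{-2}.$$

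Therefore $|c(x+jd)-c(x)|=O(\omega^{-2})$ for $0\le j\le\omega^3+1$. These grid points reach $x+\ell$, since $\omega^3d\ge\omega/\theta\ge\ell$. If $y$ lies strictly between consecutive grid points $y_-<y_+$, the monotonicity of $P(V\ge\cdot)$ gives

$$e^{-\omega^{-2}}c(y_+)\le c(y)\le e^{\omega^{-2}}c(y_-).$$

So $c$ has oscillation $O(\omega^{-2})$ on $[x,x+\ell]$. By the averaging property, all later values of $c$, and hence $C$, lie between the minimum and the maximum of $c$ on this interval. □

PROOF OF LEMMA 4. If $\kappa\ge3$, then $(\kappa^j-1)/(\kappa-1)\ge(3^j-1)/2\ge j^2$, and the claim follows.

Let $2\le\kappa\le3$ and $t=P(Z\ge2)>0$, the case $t=0$ being trivial. Put $y=E[Z-1\mid Z\ge2]$, so that $EZ=1+ty$. From $2^j-1\ge1+j(j-1)$ and Jensen's inequality, the right-hand side is at least $1+ty+ty^2$. The claim thus reduces to

$$y(1+ty)\le y^2+(1+ty)^2/\kappa,$$

which holds by the arithmetic–geometric mean inequality, since $\kappa\le4$. □

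PROOF OF THEOREM 3. Put $k=K+1$, $U(x)=P(V\ge x)$, $p=U(k)$ and $L=\log(1/p)$. Then $\phi(v)=U(k-v)-p$, and

$$w_t=P(V+V'+t\ge k)-p=P(V<k\le V+V'+t).$$

Thus $w_t\ge p(1-p)$ for all $t\ge0$, and $w_t=1-p$ for $t\ge k$. The last assertion of Lemma 1 gives

$$\frac\delta2ED^2=p\sum_{v=1}^k\{U(k-v)-p\}\{1-U(v)\}+(1-p)^2E(V-k)^+. \tag{A.8}$$

*Step* 1 (Proof of (5.1)). For fixed $x$, $D(v,x)$ has constant sign, and $|D(v,x)|$ equals its maximum $D^*(x)$ for all $v\ge k$. Hence $|\psi(x)|\ge pD^*(x)$, and

$$E[D(V,x)^2]\le D^*(x)|\psi(x)|\le\psi(x)^2/p.$$

This gives $R(p)\le1/p$.

For the lower bound, take batches of at most two cells, with $U(x)=e^{-\theta x}$ for $x\ge0$ and $\theta=L/k$. Then $\nu_1=1/(e^\theta-1)$, and $w_t=k(1-e^{-\theta})pe^{\theta t}$ for $t=0,1$. Let $k\to\infty$ with $p$ fixed. By (3.2), $\theta\delta\sigma_I^2\to2p^2L^2$. By (A.8),

$$\frac{\theta\delta}2ED^2\to p^2\int_0^L(e^y-1)(1-e^{-y})\,dy+p(1-p)^2=2p(1-p-pL).$$

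Since $\sigma_I^2\to\infty$, the term $\operatorname{Var}h(V)$ is negligible, and the lower bound follows.

It remains to prove the upper bound in (5.2). Define

$$\tau=1+EV+\frac{E(V-k)^+}p,\qquad J=\frac{\delta\sigma_I^2}{p^2}.$$

By (A.8), $\delta ED^2\le2p\tau$, so $r(h)\le2\tau/(pJ)$. We must show that

$$L^2\tau\le(1+o(1))J. \tag{A.9}$$

From now on $L\to\infty$, and all $o$, $O$ and $\sim$ symbols are uniform in the queue and in $k$.

*Step* 2 (Removal of large jumps). Since $w_u\ge p/2$, (A.2) gives, for $f\ge0$,

$$E\Big[\sum_{s<\mathcal E}f(H_s-H_{s-});\,V\ge k\Big]=\sum_u\nu_uf(u)(w_u+p)\le3\sum_u\nu_uf(u)w_u. \tag{A.10}$$

With $f(u)=u$ we get $kp\le3\sum u\nu_uw_u$. By (3.2), $p^2J\ge p\sum u\nu_uw_u$. Hence $k\le3J$.

Put $M=\lfloor L/\log^2L\rfloor$ and $\ell=k/M$. Call a jump *large* if it exceeds $\ell$, and *small* otherwise. Let $\nu_*=\nu_{\lfloor\ell\rfloor+1}$.

By monotonicity of $(\nu_u)$, jumps of size at least $\ell/2$ have total rate $\gamma\ge\ell\nu_*/2$. If $2M$ of them occur before $\mathcal E$, then $V\ge k$. So $\{\gamma/(1+\gamma)\}^{2M}\le p$, and for large $L$,

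$$k\nu_*\le2M\gamma\le4Le^{-(\log^2L)/2}\le L^{-6}.$$

By the Cauchy–Schwarz inequality,

$$\sum_{u>\ell}\nu_uw_u\le E[\psi(X);X>\ell]\le\sigma_I\sqrt{\delta\nu_*}\le pL^{-3}\sqrt{J/k}. \tag{A.11}$$

Let $Y=p^{-1}\sum_{u>\ell}u\nu_uw_u$. By (A.11), the terms with $u\le2k$ contribute at most $2L^{-3}\sqrt{kJ}$. For $u>2k$ we have $\sum_{t=1}^u(w_{t-1}+w_t)\ge u/2$, so by (3.2) these terms contribute at most $2pJ$. Since $k\le3J$, it follows that $Y=O(L^{-3}J)$.

Let $V^\circ$ be the sum of the small jumps before $\mathcal E$, and put $p^\circ=P(V^\circ\ge k)\le p$. Then $E(V-V^\circ)=\sum_{u>\ell}u\nu_u\le2Y$. By (A.10), $E[V-V^\circ;V\ge k]\le3pY$. Hence

$$\tau\le\tau^\circ+5Y,\qquad\text{where }\ \tau^\circ=1+EV^\circ+\frac{E(V^\circ-k)^+}p.$$

It therefore suffices to prove (A.9) with $\tau^\circ$ in place of $\tau$.

*Step* 3 (Two cases in which $L^2\tau^\circ=o(J)$). If $\ell<1$, then $V^\circ=0$ and $\tau^\circ=1$. If $\ell\ge1$, Lemma 3 applies to $V^\circ$; let $\theta,\zeta,\tilde m,C$ be its constants. Then

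$$e^{-\theta(k+\ell)}\le p^\circ\le e^{-\theta k}, \tag{A.12}$$

so $\theta\ge L/(2k)$. Also $EV^\circ=\sum_{u\le\ell}u\nu_u\le1/\theta$. The strong Markov property at the passage of level $k$ gives $E(V^\circ-k)^+\le p^\circ(\ell+EV^\circ)$. Therefore

$$\tau^\circ\le1+\ell+2/\theta. \tag{A.13}$$

Whatever the value of $\ell$, we thus have $\tau^\circ\le3k$. This settles the case $J\ge L^3k$.

Assume from now on that $J<L^3k$. By (A.10) with $f(u)=I_{(u>\ell)}$ and (A.11),

$$p-p^\circ\le3pL^{-3/2}.$$

Hence $p^\circ\sim p$, and in particular $\ell\ge1$. By (A.12), $\theta k\sim L$ and $\theta\ell\sim\log^2L$.

Suppose that $\zeta\ge\log^7L$. The event $V^\circ\ge k$ requires at least $M$ jumps. So (A.10) with $f=1$ and the Cauchy–Schwarz inequality give

$$Mp^\circ\le3\sum_u\nu_uw_u=3E[\psi(X);X\ge1]\le3p\sqrt{\nu_1J}.$$

Since $\nu_1\le1/(\zeta-1)$, we get $J\ge(1-o(1))M^2(\zeta-1)/9$. By (A.13), $\tau^\circ=O(\log^2L)$. Thus $L^2\tau^\circ/J=O(1/\log L)$, which settles this case too.

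*Step* 4 (The remaining case). Now $\zeta<\log^7L$, and Lemma 3 applies with $\omega=\log^7L$. Put $x_0=\omega^{17}/\theta=o(k)$. Then

$$P(V^\circ\ge x)\sim p\,\zeta^{k-x}\qquad\text{uniformly in }x\ge x_0. \tag{A.14}$$

Summing over $x>k$, we obtain

$$\tau^\circ\sim\frac\zeta{\zeta-1}+EV^\circ. \tag{A.15}$$

Since $V\ge V^\circ$,

$$w_t+(p-p^\circ)\ge\sum_{y<k}P(V^\circ=y)P(V^\circ\ge k-y-t).$$

The left-hand side is $(1+o(1))w_t$, because $w_t\ge p/2$. For $0\le t\le\ell$, keep only the terms with $y<k':=k-\ell-x_0$, where $k'\sim k$, and apply (A.14). By (A.7), $\sum_{y<k'}\zeta^yP(V^\circ=y)$ is the mean time that $\tilde H$ needs to reach $k'$. By Wald's identity it is at least $k'/\tilde m$. Hence

$$w_t\ge(1-o(1))\,pk\zeta^t/\tilde m,\qquad 0\le t\le\ell.$$

Inserting this in (3.2) gives

$$J\ge(1-o(1))\frac{k^2}{\tilde m^2}\,\frac{\zeta+1}{\zeta-1}\sum_{u\le\ell}\nu_u(\zeta^{2u}-\zeta^u). \tag{A.16}$$

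Put $\kappa=\zeta+1$, and define the law of a r.v. $Z$ by

$$P(Z=j)=\sum_{u\le\ell}\nu_u\binom uj(\zeta-1)^j,\qquad j\ge1.$$

These numbers add up to 1 by the definition of $\zeta$. The binomial theorem gives

$$EV^\circ=\frac{P(Z=1)}{\zeta-1},\qquad \tilde m=\frac{\zeta\,EZ}{\zeta-1},\qquad \sum_{u\le\ell}\nu_u(\zeta^{2u}-\zeta^u)=E\kappa^Z-1.$$

So (A.15) and (A.16) become

$$\tau^\circ\sim\frac{\kappa-P(Z\ge2)}{\zeta-1},\qquad J\ge(1-o(1))\frac{k^2(\zeta-1)\kappa}{\zeta\,(EZ)^2}\,E\,\frac{\kappa^Z-1}{\kappa-1}.$$

Finally, $L^2\sim\theta^2k^2$, and $\theta^2\le4\sinh^2(\theta/2)=(\zeta-1)^2/\zeta$. Therefore

$$\frac{L^2\tau^\circ}J\le(1+o(1))\,\frac{\{1-P(Z\ge2)/\kappa\}(EZ)^2}{E[(\kappa^Z-1)/(\kappa-1)]}\le1+o(1),$$

by Lemma 4. This proves (A.9), which with (5.1) gives (5.2). □
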